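\documentclass[a4paper,11pt,reqno]{amsart}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Universal quasi-static annealing]{A universal quasi-static annealing algorithm for systems with few slow modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bounds for sequential MCMC on multimodal distributions depend on how much the weight of a mode can grow during cooling, and this factor is often exponentially large. We replace it by a condition that is necessary for every sufficiently slow annealing scheme. Consider reversible dynamics on configurations of $n$ spins. We assume that at each temperature, also after freezing any initial segment of the spins, at most $k$ eigenvalues lie below $1/C$. An annealing protocol may heat, cool, copy and select configurations by arbitrary rules and with full knowledge of the landscape, provided that each of its $T$ stages comes from a given list and ends with a polynomially long relaxation. We construct one algorithm, ignorant of the landscape, whose output distribution dominates all such protocols up to a polynomial factor and a small additive error. Its cost is polynomial in $k$, $C$, $T$ and the size of the problem. It samples the Gibbs measure and estimates the partition function whenever protocols can visit all sets of non-negligible mass. In an example it is exponentially faster than every method that selects by energy. In the black box model, the bound on $k$, the assumption after freezing, and the relaxation between selections are each indispensable.
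\end{abstract}

\subjclass[2020]{65C05, 60J10, 68W20, 82M31}
\keywords{Sequential Monte Carlo, annealing, metastability, higher order spectral gap, first order phase transition.}

\maketitle

Sequential MCMC methods approach a Gibbs measure $\mu_\beta$ through a family $(\mu_t)_{0\le t\le\beta}$, alternating Markov chain moves with resampling. Eberle and Marinelli \cite{EM} showed that the stability of the limiting flow follows from Poincar\'e type inequalities which hold only inside the components $S_t^i$ of a decomposition of the state space. Their bound contains the factor
\begin{equation}\label{eq:G}
G_\beta=\exp\int_0^\beta \max_i\,\frac{\partial}{\partial s}\log\mu_s(S_t^i)\Big|_{s=t}\,dt ,
\end{equation}
which they regard as the unavoidable cost of resampling between components. Related quantities, called persistence, bottleneck ratio or minimal weight, appear in later bounds for particle systems \cite{EM2,Sch,PJT,MS,LS1} and for tempering \cite{WSH1}. The obstruction is real \cite{BR,WSH2}. These methods abandon a mode as soon as it is light, whether or not it will matter later.

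Someone who knew the energy landscape could do much better with the same moves. They could keep an exponentially light mode alive, pick the right branch at each of many successive splittings, or cool too far and then reheat. This raises two questions. Which measures can be sampled by heating, cooling and selection at all? And how much is lost by not knowing the landscape?

We answer both for systems with few slow modes and for \emph{quasi-static} protocols, in which a polynomially long relaxation separates successive selections. Here ``few slow modes'' means that the generator has at most $k$ small eigenvalues, and that this remains so when an initial segment of the coordinates is frozen. Under this assumption, knowledge of the landscape is worth only a polynomial factor. One algorithm produces a distribution that dominates all quasi-static protocols of a given size simultaneously (Theorem~\ref{thm:main}). It samples $\mu_\beta$ as soon as each set of non-negligible mass can be \emph{visited} by some protocol, and this condition is necessary for any protocol to sample $\mu_\beta$ (Theorem~\ref{thm:sample}). The weights of the modes along the way play no role. We do not assume that the modes are known, that they are geometrically separated, or that there is a gap between slow and fast eigenvalues.

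Our spectral assumption is stronger than the one in \cite{EM}, where nothing is frozen and the number of components is arbitrary. Theorem~\ref{thm:sharp} shows that the result fails without either strengthening, and also without the restriction to quasi-static protocols. The polynomials that we obtain have high degree, so the results concern complexity rather than practical tuning.

\section{Setup}

\subsection{Gibbs measures and MCMC moves}

Let $S\subseteq\{1,\dots,q\}^n$, let $\mu$ be a probability measure with full support on $S$, and put
$$
\mu_t=\gamma_t/Z_t,\qquad \gamma_t(x)=e^{-tH(x)}\mu(x),\qquad Z_t=\sum_x\gamma_t(x).
$$
We fix $\ell\ge1$ such that $\mu_t(x)\ge e^{-\ell}$ for all $x$ and all values of $t$ in use. Let $\LL_t$ be a Markov generator in detailed balance with $\mu_t$, with total jump rate at most one and Dirichlet form $\EE_t(f)=-\mu_t(f\LL_tf)$. An \emph{MCMC step} is a step of the lazy kernel
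$$K_t=I+\tfrac12\LL_t ,$$
whose eigenvalues lie in $[0,1]$. For a signed measure $\sigma$ we write $\|\sigma\|=\sum_x|\sigma(x)|$, and $\sigma^+$ is its positive part. Markov kernels do not increase $\|\sigma\|$ or $\|\sigma^+\|$.

\subsection{Annealing protocols}

A \emph{repertoire} consists of an initial law $\nu$ and pairs $(Q_a,t_a)$, $1\le a\le m$, where $Q_a$ is an arbitrary Markov kernel on $S$. Given a relaxation time $\theta\in\mathbb N$, the \emph{stages} are the kernels
$$R_a=Q_aK_{t_a}^\theta .$$
In the basic case $\nu=\mu$, $Q_a=I$, and the $t_a$ form a ladder of inverse temperatures. In general $Q_a$ may be a quench, a random perturbation, or any other heuristic.

A \emph{protocol of size $T$} is a process $X_1,\dots,X_T$ in $S$, adapted to a filtration $(\mathcal F_i)$, such that the law of $X_i$ given $\mathcal F_{i-1}$ is one of
$$\nu,\qquad R_a(X_j,\cdot)\quad(1\le a\le m,\ j<i).$$
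The choice among these laws is any $\mathcal F_{i-1}$-measurable one. It may use complete knowledge of $H$ and unlimited computation. The protocol \emph{visits} $U\subseteq S$ if some $X_i$ lies in $U$. Simulated annealing, sequential MCMC with any resampling rule, and simulated and parallel tempering are all protocols when their MCMC steps come in blocks of length $\theta$.

An \emph{algorithm}, in contrast, has only black box access. It can draw from $\nu$, $Q_a(x,\cdot)$ and $K_t(x,\cdot)$, and it can evaluate $H(x)$ and $\mu(x)$. These operations and arithmetic have unit cost. The numerical parameters in the statements below are part of its input.

\subsection{Frozen dynamics}

For a word $u$ of length $j\in\{0,\dots,n\}$, let $S_u$ be the set of $x\in S$ with $(x_1,\dots,x_j)=u$. Let $\LL_{t,j}$ and $K_{t,j}$ be obtained from $\LL_t$ and $K_t$ by cancelling all moves that change one of the first $j$ coordinates. They are in detailed balance with $\mu_t$ and preserve each $S_u$. For $k\in\mathbb N$ and $C\ge1$, our assumption at the inverse temperature $t$ is:
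\begin{itemize}
\item[(H)] For every $0\le j\le n$ and every word $u$ of length $j$, the restriction of $-\LL_{t,j}$ to $S_u$ has at most $k$ eigenvalues in $[0,1/C)$, counted with multiplicity.
\end{itemize}
By the min-max principle, (H) holds if each $S_u$ splits into at most $k$ sets on which the restricted dynamics has Poincar\'e constant at most $C$. Overlapping mixtures can be treated in the same way, see \cite{KLV}. We set
\begin{equation}\label{eq:par}
\tau=\lceil 2C(\ell+1)\rceil,\qquad \theta_0=\lceil 4(\ell+1)^2(n\tau)^4\rceil,\qquad
F_t=K_{t,1}^\tau K_{t,2}^\tau\cdots K_{t,n}^\tau .
\end{equation}
The kernel $F_t$ freezes the coordinates one after another, and $\mu_tF_t=\mu_t$. It is useful because the individual probabilities $\rho F_t(y)$, although typically exponentially small, can be estimated by a sequential MCMC run (Lemma~\ref{lem:dens}).

\subsection{The algorithm}\label{sec:alg}

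Given $T\in\mathbb N$ and $\varepsilon\in(0,1/4]$, let
\begin{equation}\label{eq:par2}
r=\lceil\log_2(2T/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{8rT},\qquad B=\lfloor 2kmr/\eta\rfloor+1,
\end{equation}
and suppose that $\theta\ge r\theta_0$. For each index $b=(a,i)$ with $1\le a\le m$ and $1\le i\le r$, define
$$V_b=Q_aK_{t_a}^{i\theta_0}F_{t_a},\qquad W_b=K_{t_a}^{\theta-i\theta_0}.$$
Thus $V_bW_b$ is the stage $R_a$, interrupted once by freezing. The algorithm keeps lists $\cA_b$ of configurations, initially empty. They determine the measures
$$
\Sigma_b=\sum_{x\in\cA_b}V_b(x,\cdot),\qquad \Pi=\nu+\sum_b\Sigma_bW_b,\qquad \pi=\Pi/\|\Pi\|,
$$
and the \emph{novelty} of a configuration $y$,
$$e_b(y)=\big\|(V_b(y,\cdot)-\Sigma_b)^+\big\| .$$
One round consists of the following steps.
\begin{enumerate}
\item[a)] Draw $N_1=\lceil (B/\eta)\log(2B/\varepsilon)\rceil$ independent configurations from $\pi$.
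\item[b)] For each of them and each $b$, estimate the novelty to within $\eta$, as described in Section~\ref{sec:pmain}.
\item[c)] If some estimate of $e_b(y)$ is at least $2\eta$, choose one such pair $(b,y)$, add $y$ to $\cA_b$, and begin a new round. Otherwise stop.
\end{enumerate}
The algorithm stops in any case after $B$ rounds, and it returns the lists. A draw from the resulting measure $\pi$ costs $O(\theta+n\tau)$ moves. Configurations are kept because their future differs from what is already known, and their Gibbs weight is not consulted.

\subsection{Relation to other methods}

\hspace{0pt}

--~The \emph{``go with the winners''} algorithms of Aldous and Vazirani \cite{AV} search a tree of modes at a cost governed by an imbalance parameter. \emph{Annealed importance sampling} \cite{Neal} never discards light modes, but pays for the product of the branching probabilities along a path. Neither quantity enters our bounds, which instead depend on $k$.

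--~\emph{Sampling with advice.} Koehler, Lee and Vuong \cite{KLV} show that a higher order spectral gap suffices if exact samples of the target are given. Each step of Lemma~\ref{lem:dens} is a variant of their estimate that does not need equilibrium. Lee and Santana-Gijzen \cite{LS2} and Monmarch\'e \cite{Mon} recover the weights of modes that have already been located, and the last step of our sampler serves the same purpose. The subject of Theorem~\ref{thm:main} is how to find the modes.

--~\emph{Self-reducibility.} Computing probabilities by fixing coordinates successively goes back to \cite{JVV}. That a slowly mixing chain soon satisfies detailed balance approximately is the idea behind locally stationary distributions \cite{LMRRW}.

--~\emph{Exploration in reinforcement learning} suggested the use of an archive of novel states \cite{Du,Eco} and of a dominating measure of small mass \cite{Xie}. Those works rely on a given representation of the states or a given function class. Here the comparison is made in total variation, using the dynamics itself. Lemma~\ref{lem:env} uses barycentric spanners \cite{AK}.

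\section{Main results}

\subsection{One distribution dominates all protocols}

\begin{thm}\label{thm:main}
Assume {\rm(H)} at $t_1,\dots,t_m$. Let $T\in\mathbb N$, $\varepsilon\in(0,1/4]$ and $\theta\ge r\theta_0$, with $\theta_0$ and $r$ as in \eqref{eq:par} and \eqref{eq:par2}. The algorithm of Section~\ref{sec:alg} has cost polynomial in $n,q,k,C,\ell,m,\theta,T$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, its output $\pi$ has the following property. For every protocol of size $T$ and every $U\subseteq S$,
\begin{equation}\label{eq:main}
\P[\text{the protocol visits }U]\ \le\ D\,\pi(U)+\varepsilon,\qquad D=17\,kmr^2T^2/\varepsilon .
\end{equation}
\end{thm}

All proofs are given in Section~\ref{sec:proofs}.

\begin{rmk}
(i) By selecting repeatedly, a protocol can reach sets whose probability under any run without selection is exponentially small. Nevertheless $D$ is only quadratic in $T$, up to logarithms.

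(ii) The relaxation time required of the protocols does not depend on $k$, and depends only logarithmically on $T/\varepsilon$. In particular, protocols may exploit modes whose lifetime is much shorter than their own running time.

(iii) For $U=\{H\le c\}$ we obtain a statement on optimization. If some protocol reaches energy $c$ with probability $1/2$, then a draw from $\pi$ does so with probability at least $1/(4D)$.
\end{rmk}

\subsection{Sampling accessible measures}

We call $\mu_\beta$ \emph{$(T,\varepsilon)$-accessible} if every set $U$ with $\mu_\beta(U)>\varepsilon$ is visited with probability at least $1/2$ by some protocol of size $T$. The protocol may depend on $U$, and it need not get any weights right.

\begin{thm}\label{thm:sample}
(i) In the setting of Theorem~\ref{thm:main}, assume also {\rm(H)} at $\beta$, and suppose that $\mu_\beta$ is $(T,\varepsilon)$-accessible. There is an algorithm, with cost polynomial in the same parameters, that returns $Y\in S$ and $\hat Z>0$ such that
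$$
\sup_U\big|\P[Y\in U]-\mu_\beta(U)\big|\le4\varepsilon,\qquad \E\big|\hat Z/Z_\beta-1\big|\le 8\varepsilon .
$$

(ii) Conversely, suppose that a protocol of size $T$ can select one of its configurations so that the selected one has law within total variation distance $\varepsilon/2$ of $\mu_\beta$. Then $\mu_\beta$ is $(\lceil2/\varepsilon\rceil T,\varepsilon)$-accessible.
\end{thm}

\subsection{Criteria for accessibility}

Take $\nu=\mu$ and the ladder $(I,t_j)$ with $t_j=j\beta/J$, $0\le j\le J$, so that $m=J+1$. Rapid mixing of simulated tempering with ideal level weights is expressed by the Poincar\'e inequality
\begin{equation}\label{eq:ST}
\min_{c\in\mathbb R}\sum_{j=0}^J\mu_{t_j}\big((f_j-c)^2\big)\le\Gamma\,\cD(f)\qquad\text{for all }f=(f_0,\dots,f_J),
\end{equation}
where $\Gamma\ge1$ and
$$
\cD(f)=\var_\mu(f_0)+\sum_{j=0}^J\EE_{t_j}(f_j)+\sum_{j=1}^J(\mu_{t_j}\wedge\mu_{t_{j-1}})\big((f_j-f_{j-1})^2\big).
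$$
Given decompositions $(S_t^i)_i$ of $S$, write $\bar f$ for the conditional expectation under $\mu_t$ given the component, and $\tilde f=f-\bar f$. The local hypotheses of \cite{EM} give
\begin{equation}\label{eq:EM}
-\mu_t(\tilde H\tilde f^2)\le\hat A_t\,\EE_t(f),\qquad
\mu_t\Big(\big(\overline{\tilde H\tilde f}\big)^2\Big)\le\hat B_t\,\EE_t(f).
\end{equation}

\begin{prop}\label{prop:crit}
(i) If \eqref{eq:ST} holds, then for every $\theta\ge1$ the measure $\mu_\beta$ is $(T,\varepsilon)$-accessible with $T=O(\Gamma m\varepsilon^{-1}\log(m/\varepsilon))$.

(ii) Let $\LL_t$ be the Metropolis generator for a fixed symmetric proposal matrix, and let $J\ge\beta\osc(H)$. If \eqref{eq:EM} holds with $\hat A_t+\beta\hat B_t\le M$ on $(0,\beta)$, then \eqref{eq:ST} holds with $\Gamma=e^3m(m+M\beta)G_\beta$.

(iii) Let $\theta\ge\tau$. Suppose that at each $t_j$ there are at most $k$ components, that $\LL_{t_j}$ has no transitions between them, and that each has Poincar\'e constant at most $C$. Fix $\delta>0$. Call a component $S'$ \emph{reachable} if $\mu(S')\ge\delta$, or if $\mu_{t_j}(S'\,|\,S_{t_j}^i)\ge\delta$ for a component $S_{t_j}^i$ already known to be reachable. If the reachable components at $\beta$ have total $\mu_\beta$-mass at least $1-\varepsilon/2$, then $\mu_\beta$ is $(T,\varepsilon)$-accessible with $T=\lceil 4mk/\delta+8/\varepsilon\rceil$.
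\end{prop}

\begin{rmk}
Parts (i) and (ii) show that accessibility is implied by the usual conditions for tempering and for sequential MCMC. Part (iii) concerns dynamics restricted to components, as in \cite{Sch,MS}. For nested decompositions it only asks that each component receive a fraction $\delta$ of the mass of its parent. The product of these fractions, and the mass of the component itself, may be exponentially small.
\end{rmk}

\subsection{Example 1: A comb of valleys}\label{sec:comb}

Fix $L\in\mathbb N$ and $w\in\{0,1\}^L$. On $S=\{0,1\}^L\times\{0,\dots,L\}$ let
$$
\mu(s,d)\propto e^{-Ld^2/2},\qquad H(s,d)=L(L-d)+\one_{\{s\ne w\}},\qquad\beta=L .
$$
Then $\mu_t(s,d)\propto e^{-L(d-t)^2/2}e^{-t\one_{\{s\neq w\}}}$. The depth $d$ follows $t$, and $\mu_\beta$ gives mass $1-o(1)$ to the point $(w,L)$ as $L\to\infty$.

Let $\LL_t$ be the Metropolis generator whose proposal picks one of $L+2$ moves uniformly: flip one bit $s_j$, or change $d$ by $\pm1$. Moves out of $S$ are void. The flip of $s_j$ is \emph{blocked} if $j\le d$ and $s_i=w_i$ for all $i<j$. This proposal is symmetric. At each depth the main valley splits into two halves of equal size, and only one of them splits again. We use $\nu=\mu$ and the ladder $(I,j)$, $1\le j\le L$.

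Call a method \emph{energy based} if it draws configurations from $\mu$, copies them and applies steps of the kernels $K_t$, $t\ge0$, while observing only their values of $H$ and $d$. It may select after every single step. This includes annealed importance sampling, sequential MCMC, and simulated and parallel tempering, with arbitrary schedules.

\begin{thm}\label{thm:comb}
For all $t\in[0,L]$, {\rm(H)} holds with $k=L+1$ and $C=L^2(L+2)$, and one can take $\ell=O(L^3)$. For fixed $\varepsilon$, large $L$ and $\theta=r\theta_0$, the measure $\mu_\beta$ is $(8(L+1)^2,\varepsilon)$-accessible. Hence the algorithm of Theorem~\ref{thm:sample} samples it at cost polynomial in $L$. An energy based method making $T$ operations produces a configuration with $s=w$ with probability at most $T2^{-L}$.
\end{thm}

\subsection{Example 2: The mean field Potts model}

Let $q\ge3$, let $\mu$ be uniform on $S=\{1,\dots,q\}^n$, and let
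$$H(x)=-\frac1{2n}\sum_{i,j=1}^n\one_{\{x_i=x_j\}}.$$
The generator $\LL_t$ applies a heat bath update at a uniformly chosen site. The phase transition is of first order, and for $q=3$ it is known to make tempering exponentially slow \cite{BR}. We take $\nu=\mu$ and the repertoire $(I,\beta)$, $(Q,\beta)$. Here $Q$ is the quench that makes uniformly chosen energy-decreasing single site changes until none is left, which takes at most $n^2$ changes.

\begin{thm}\label{thm:potts}
Fix $q\ge3$, $\beta>0$ and $\varepsilon\in(0,1/4]$. Then {\rm(H)} holds at $\beta$ with $k=(n+1)^q$ and $C=qne^\beta$, and one can take $\ell=O(n)$. There is a constant $c$ such that for large $n$ and $n^c\le\theta\le e^{\sqrt n}$, the measure $\mu_\beta$ is $(T,\varepsilon)$-accessible with $T=O(q/\varepsilon)$. Hence Theorem~\ref{thm:sample} applies at cost polynomial in $n$, also at the transition point.
\end{thm}

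This model can of course be sampled directly through its colour frequencies. The algorithm is not told about them.

\subsection{Limits and extensions}

\begin{thm}\label{thm:sharp}
Fix $\varepsilon\in(0,1/4]$. In each of the following cases there are families of instances, indexed by $L$, in which $\mu_\beta$ is $(T,\varepsilon)$-accessible and $n,q,C,\ell,m,\theta,T$ are polynomial in $L$, but every algorithm making at most $2^{L/2}$ operations has total variation error $1-o(1)$ on some instance:
\begin{enumerate}
\item[(i)] {\rm(H)} holds with $k=2^L$, and $\theta=r\theta_0$;
\item[(ii)] {\rm(H)} holds with $k=L+1$, and $\theta=1$;
\item[(iii)] the case $j=0$ of {\rm(H)} holds with $k=L+1$, and $\theta=r\theta_0$.
\end{enumerate}
\end{thm}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:sample} do not use the exponential form of $\mu_t$. They apply to any finite family of measures with computable unnormalized weights, so external fields and couplings may vary along with the temperature. Stages of several lengths at least $\theta$ are covered by adding kernels $Q_a=K_{t_a}^s$ to the repertoire.

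\section{Proofs}\label{sec:proofs}

\subsection{Three lemmas}

Fix $t$ at which (H) holds and omit it from the notation, so that in this subsection $\mu$ means $\mu_t$. Write $P_j=K_j^\tau$, so that $F=P_1\cdots P_n$.

\begin{lemma}\label{lem:env}
For every word $u$ of length $j$ there is a measure $\Lambda_u$ on $S_u$ with $\|\Lambda_u\|\le2k$ and $P_j(x,\cdot)\le\Lambda_u$ for all $x\in S_u$.
\end{lemma}

\begin{proof}
We may assume $S_u\neq\emptyset$. Let $\mu^u=\mu(\cdot|S_u)$, and let $(\varphi_l)$ be an orthonormal eigenbasis of $-\LL_j$ in $L^2(\mu^u)$, with eigenvalues $\lambda_l$. Then
$$P_j(x,y)=\mu^u(y)\sum_l(1-\lambda_l/2)^\tau\varphi_l(x)\varphi_l(y).$$
Let $P'$ be the part of this sum with $\lambda_l<1/C$. Since $\sum_l\varphi_l(x)^2=1/\mu^u(x)\le e^\ell$,
\begin{equation}\label{eq:fast}
|P_j(x,y)-P'(x,y)|\le e^{\ell-\tau/(2C)}\mu^u(y)\le\mu^u(y)/e .
\end{equation}
The rows of $P'$ span a space of dimension $k'\le k$. Choose rows $x_1,\dots,x_{k'}$ that maximize the absolute value of the determinant in this space. By Cramer's rule, every row is a linear combination of these with coefficients in $[-1,1]$. Hence
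$$P_j(x,\cdot)\le\sum_{i=1}^{k'}P_j(x_i,\cdot)+\frac{k+1}{e}\,\mu^u=:\Lambda_u ,$$
and $\|\Lambda_u\|\le k+(k+1)/e\le2k$.
\end{proof}

\begin{lemma}\label{lem:dens}
For every probability measure $\rho$ and $N\in\mathbb N$ there is a random probability measure $p$ on $S$ with
$$\E\|p-\rho F\|\le n\sqrt{2kq/N}.$$
Using $N$ draws from $\rho$ and $nN\tau$ MCMC steps, one can simulate $p(y)$ for a given $y$. At the same cost one can simulate the pair $(Y,p(Y))$, where $Y$ has conditional law $p$.
\end{lemma}

\begin{proof}
We define random weights $p(u)$ and probability measures $\zeta_u$ on $S_u$, starting from $p(\emptyset)=1$ and $\zeta_\emptyset=\rho$. If $u$ has length $j<n$ and $p(u)>0$, draw $\xi^u_1,\dots,\xi^u_N$ independently from $\zeta_u$. For a letter $c$, let $N_{uc}$ be the number of these particles in $S_{uc}$, and put
$$
p(uc)=p(u)\frac{N_{uc}}N,\qquad \zeta_{uc}=\frac1{N_{uc}}\sum_{i:\,\xi_i^u\in S_{uc}}P_{j+1}(\xi_i^u,\cdot)\quad\text{if }N_{uc}>0 .
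$$
Extensions of a word of weight zero get weight zero. On words of length $n$ this defines a probability measure $p$ on $S$.

To obtain $p(y)$, only the prefixes of $y$ have to be processed. This is a sequential MCMC run in which particles that disagree with the next letter of $y$ are killed, and $p(y)$ is the product of the surviving fractions. To obtain $(Y,p(Y))$, choose each next letter $c$ with probability $N_{uc}/N$.

Let $\rho_j=\sum_{|u|=j}p(u)\zeta_u$. Then $\rho_0=\rho$, $\rho_n=p$, and
$$
\rho_{j+1}-\rho_jP_{j+1}=\sum_{|u|=j}p(u)\Big(\frac1N\sum_{i=1}^NP_{j+1}(\xi_i^u,\cdot)-\zeta_uP_{j+1}\Big).
$$
For $x\in S_u$ we have $P_{j+1}(x,\cdot)\le\Lambda:=\sum_c\Lambda_{uc}$, and $\|\Lambda\|\le2kq$. Given the earlier levels, the bracket evaluated at $y$ has mean zero and variance at most $\Lambda(y)\,\zeta_uP_{j+1}(y)/N$. Summing the standard deviations over $y$ and using the Cauchy--Schwarz inequality gives
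$$\E\|\rho_{j+1}-\rho_jP_{j+1}\|\le\sqrt{2kq/N}.$$
The claim follows by telescoping.
\end{proof}

Lemma~\ref{lem:dens} gives access to measures that end with $F$, whereas protocols never use $F$. The next lemma connects the two, with an exponentially small remainder.

\begin{lemma}\label{lem:comp}
If $\theta\ge r\theta_0$, then for every probability measure $\rho$,
$$\Big\|\Big(\rho K^\theta-\sum_{i=1}^r\rho K^{i\theta_0}FK^{\theta-i\theta_0}\Big)^+\Big\|\le2^{-r}.$$
\end{lemma}

\begin{proof}
Let $A=K^{\theta_0}$. We first show that every non-negative measure $\sigma$ satisfies
\begin{equation}\label{eq:half}
\|(\sigma A-\sigma AF)^+\|\le\tfrac12\|\sigma\| .
\end{equation}
Assume $\|\sigma\|=1$, and put $\chi=\sigma A$ and $g=\chi/\mu$. We have $K^s=\sum_ib_s(i)(I+\LL)^i$, where $b_s$ is the binomial$(s,1/2)$ law and $I+\LL$ is a Markov kernel. Since $\|b_{s+1}-b_s\|=\max_ib_s(i)\le s^{-1/2}$, it follows that $\|\chi-\chi K\|\le\theta_0^{-1/2}$.

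Let
$$\Delta=\sum_{x,y}\mu(x)K(x,y)|g(x)-g(y)|,\qquad h=\log(1+g)\in[0,\ell+1].$$
The logarithmic mean is at most the arithmetic mean, so
$$(g(x)-g(y))^2\le\tfrac12\big(2+g(x)+g(y)\big)\big(g(x)-g(y)\big)\big(h(x)-h(y)\big).$$
The Cauchy--Schwarz inequality and detailed balance now give
$$
\Delta^2\le4\,(\chi-\chi K)(h)\le2(\ell+1)\|\chi-\chi K\|\le(n\tau)^{-2}.
$$
For $y\in S_u$ with $|u|=j$, detailed balance also gives
$$(\chi K_j-\chi)(y)=\sum_{x\in S_u}\mu(x)K(x,y)(g(x)-g(y)),$$
so $\|\chi K_j-\chi\|\le\Delta$. As $F$ is a product of $n\tau$ such kernels, $\|\chi F-\chi\|\le n\tau\Delta\le1$. The measure $\chi-\chi F$ has total mass zero, and \eqref{eq:half} follows.

Now put $\sigma_0=\rho$ and $\sigma_i=(\sigma_{i-1}A-\sigma_{i-1}AF)^+$. Then $\|\sigma_i\|\le2^{-i}$, and by induction $\sigma_i\le\sigma_{i-1}A\le\rho A^i$. Therefore $\sigma_{i-1}A\le\sigma_i+\rho A^iF$, and
$$
\sigma_{i-1}K^{\theta-(i-1)\theta_0}\le\sigma_iK^{\theta-i\theta_0}+\rho A^iFK^{\theta-i\theta_0}.
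$$
Summing over $1\le i\le r$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pmain}

\emph{Estimating the novelty.} Fix $b=(a,i)$ and $y$. In every round $|\cA_b|\le B-1$. By Lemma~\ref{lem:dens} with $N=\lceil 8kqn^2B^2/\eta^2\rceil$, there are independent random measures $p$ and $p_x$, $x\in\cA_b$, that approximate $V_b(y,\cdot)$ and $V_b(x,\cdot)$, each with expected error at most $\eta/(2B)$. Simulate $(Y,p(Y))$ and then each $p_x(Y)$. The variable
$$\Big(1-\sum_{x\in\cA_b}p_x(Y)/p(Y)\Big)^+\in[0,1]$$
has expectation $\E\|(p-\sum_xp_x)^+\|$, which is within $\eta/2$ of $e_b(y)$.

The algorithm needs at most $BN_1mr$ estimates. For each we average $\lceil2\eta^{-2}\log(4BN_1mr/\varepsilon)\rceil$ independent copies of this variable. By Hoeffding's inequality, all estimates are then correct to within $\eta$ with probability at least $1-\varepsilon/2$. The total cost is polynomial.

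\smallskip
\emph{The lists stay short.} Since $\theta_0\ge\tau$, the kernel $V_b$ ends with the factors $K_{t_a}^\tau F_{t_a}$. By Lemma~\ref{lem:env} with $j=0$, all its rows are bounded by the single measure $\Lambda_\emptyset F_{t_a}$, of mass at most $2k$. The pointwise maximum $\max_{x\in\cA_b}V_b(x,\cdot)$ therefore has mass at most $2k$. This maximum is also at most $\Sigma_b$, so adding $y$ to $\cA_b$ increases its mass by at least $e_b(y)$.

If the estimates are correct, every addition has $e_b(y)\ge\eta$, and thus $|\cA_b|\le2k/\eta$. There are then at most $B-1$ additions in all. So the algorithm stops through step~c), and $\|\Pi\|\le B$.

\smallskip
\emph{Novel configurations become rare.} For the current lists let
$$\cN=\{y:\ e_b(y)>3\eta\text{ for some }b\}.$$
In a round with $\pi(\cN)>\eta/B$, all $N_1$ draws miss $\cN$ with probability at most $\varepsilon/(2B)$. If a draw lies in $\cN$ and the estimates are correct, the algorithm does not stop through step~c). Consequently, with probability at least $1-\varepsilon$, the final lists satisfy
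\begin{equation}\label{eq:closed}
\|\Pi\|\le B,\qquad \Pi(\cN)\le\eta .
\end{equation}

\smallskip
\emph{Domination.} Fix lists satisfying \eqref{eq:closed}. Let $y\notin\cN$ and $E\subseteq S$. Lemma~\ref{lem:comp} with $\rho=Q_a(y,\cdot)$ and the definition of $\cN$ give
\begin{align*}
R_a(y,E)&\le\sum_{i=1}^rV_{(a,i)}W_{(a,i)}(y,E)+2^{-r}\\
&\le\sum_{i=1}^r\big(\Sigma_{(a,i)}W_{(a,i)}(E)+3\eta\big)+2^{-r}\ \le\ \Pi(E)+3r\eta+2^{-r}.
\end{align*}
Also $\nu(E)\le\Pi(E)$. Take $E=U\cup\cN$ and any protocol. As long as $X_1,\dots,X_{i-1}\notin E$, each law that the protocol may choose for $X_i$ gives $E$ probability at most $\Pi(U)+4r\eta+2^{-r}$. Summing over the first index at which $E$ is visited, we obtain
$$
\P[\text{the protocol visits }U]\le TB\,\pi(U)+T(4r\eta+2^{-r})\le D\,\pi(U)+\varepsilon .
$$
\hfill$\qed$

\subsection{Proof of Theorem \ref{thm:sample}}

(i) Run the algorithm of Theorem~\ref{thm:main}, and let $D'=4D$. Apply Lemma~\ref{lem:dens} at $\beta$ with $\rho=\pi$ and $N$ so large that the error is at most $\varepsilon/D'$. Simulate $N_2=\lceil D'/\varepsilon^2\rceil$ independent pairs $(Y_i,p_i(Y_i))$, and put $\omega_i=\gamma_\beta(Y_i)/p_i(Y_i)$. Return the average $\hat Z$ of the $\omega_i$, and return $Y=Y_i$ with probability proportional to $\omega_i$. Whatever $\pi$ is,
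\begin{equation}\label{eq:sub}
\E[\omega_i\one_U(Y_i)]\le Z_\beta\,\mu_\beta(U)\qquad\text{for all }U.
\end{equation}

Condition on an output $\pi$ that satisfies \eqref{eq:main}. By accessibility, $\mu_\beta(U)>\varepsilon$ implies $\pi(U)\ge1/D'$. The set $\{\mu_\beta>D'\pi\}$ has $\pi$-mass less than $1/D'$, and hence $\mu_\beta$-mass at most $\varepsilon$. Thus $\|(\mu_\beta-D'\pi)^+\|\le\varepsilon$. Since $\mu_\beta F_\beta=\mu_\beta$, we get $\E\|(\mu_\beta-D'p_i)^+\|\le2\varepsilon$. The variables $v_i=\min(\omega_i/Z_\beta,D')$ therefore satisfy
$$\E v_i=\E\sum_y\min\big(\mu_\beta(y),D'p_i(y)\big)\in[1-2\varepsilon,1],\qquad \E v_i^2\le D' .$$
So the conditional expectation of $(1-\hat Z/Z_\beta)^+$ is at most $2\varepsilon+\sqrt{D'/N_2}\le3\varepsilon$.

Removing the conditioning gives $\E(1-\hat Z/Z_\beta)^+\le4\varepsilon$. By \eqref{eq:sub} we have $\E\hat Z\le Z_\beta$, so $\E|\hat Z/Z_\beta-1|\le8\varepsilon$. Finally, $x/z\le x+(1-z)^+$ whenever $0\le x\le z$ and $z>0$. Take $z=\hat Z/Z_\beta$ and $x=(N_2Z_\beta)^{-1}\sum_i\omega_i\one_U(Y_i)$. Together with \eqref{eq:sub} this yields $\P[Y\in U]\le\mu_\beta(U)+4\varepsilon$ for every $U$. Passing to complements completes the proof.

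(ii) The protocol visits each $U$ with $\mu_\beta(U)>\varepsilon$ with probability at least $\varepsilon/2$. With $\lceil2/\varepsilon\rceil$ independent repetitions the probability is at least $1-1/e$. \hfill$\qed$

\subsection{Proof of Proposition \ref{prop:crit}}

(i) Consider the following chain on pairs $(x,j)$. With probability $1/2$ it stays put. With probability $1/8$ each, it applies the stage $R_j$ to $x$, redraws $x$ from $\mu$ if $j=0$, proposes $j+1$, or proposes $j-1$. Proposals are accepted by the Metropolis rule for the measure $\mu_{t_j}(x)/m$, with respect to which the chain is reversible.

Since $I-K_t^\theta\ge I-K_t$ as quadratic forms, the Dirichlet form of the chain is at least $\cD/(16m)$. Its spectral gap is thus at least $1/(16\Gamma)$. Start it from $\mu\otimes\delta_0$, whose density has $L^2$ norm $\sqrt m$, and let $\mu_\beta(U)>\varepsilon$. After $\lceil16\Gamma\log(2m^{3/2}/\varepsilon)\rceil$ steps the chain lies in $U\times\{J\}$ with probability at least $\varepsilon/(2m)$. The configurations generated in $\lceil2m/\varepsilon\rceil$ independent runs form the required protocol.

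(ii) Subtract $\mu(f_0)$ from all $f_j$. Let $\phi_t$ be the piecewise linear interpolation with $\phi_{t_j}=f_j$, and put $y(t)=\mu_t(\phi_t^2)$. Then
$$y'=2\mu_t(\phi_t\dot\phi_t)-\mu_t\big((H-\mu_t(H))\phi_t^2\big).$$
The integrand in \eqref{eq:G} is $g_t=\max(\mu_t(H)-\bar H)\ge0$. We split $H=\tilde H+\bar H$ and $\phi_t=\tilde\phi_t+\bar\phi_t$, as in \cite{EM}. By \eqref{eq:EM},
\begin{align*}
-\mu_t\big((H-\mu_t(H))\phi_t^2\big)&\le\hat A_t\EE_t(\phi_t)+2\big(\hat B_t\EE_t(\phi_t)\,y\big)^{1/2}+g_ty\\
&\le M\EE_t(\phi_t)+(g_t+1/\beta)\,y .
\end{align*}
Also $2\mu_t(\phi_t\dot\phi_t)\le y/\beta+\beta\mu_t(\dot\phi_t^2)$. Gronwall's lemma gives
$$
y(t)\le e^2G_\beta\Big(\var_\mu(f_0)+\int_0^\beta\big(\beta\mu_s(\dot\phi_s^2)+M\EE_s(\phi_s)\big)\,ds\Big).
$$
On each interval $[t_{j-1},t_j]$, the measures $\mu_s$ and the Metropolis forms $\EE_s$ vary by a factor of at most $e$. By convexity of $\EE_s$, it follows that $y(t)\le e^3G_\beta(J+M\beta/J)\cD(f)$. Now sum over $t=t_0,\dots,t_J$.

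(iii) The computation in \eqref{eq:fast} shows that $R_j(x,\cdot)\ge\frac12\mu_{t_j}(\cdot|S^i_{t_j})$ for $x\in S_{t_j}^i$. If $\mu_\beta(U)>\varepsilon$, then $U$ has conditional mass at least $\varepsilon/2$ in some reachable component at $\beta$. This component ends a chain of at most $mk$ components as in the definition of reachability. The protocol follows this chain, repeating each stage from the same configuration until the next component is hit, and finally until $U$ is hit. The expected number of configurations is at most $2mk/\delta+4/\varepsilon$. Markov's inequality concludes the proof. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:comb}}

Partition $S$ into $L+1$ sets according to the first index at which $s$ differs from $w$, if there is one. On the intersection of such a set with $S_u$, the restricted dynamics is a product of free bit flips and, unless $d$ is frozen, a Metropolis chain for a unimodal law on $\{0,\dots,L\}$. Each move is proposed at rate $1/(L+2)$. For a unimodal law, the mass on one side of any edge is at most $L$ times the smaller mass of its two endpoints. The path method therefore gives the Poincar\'e constant $L^2(L+2)$. This proves (H), and the bound on $\ell$ is immediate.

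Let $U_j=\{d=j,\ s_i=w_i\text{ for all }i\le j\}$. Then $\mu(U_0)\ge1/2$. Start a stage at $t=j$ from a point of $U_{j-1}$. A step of $K_t$ picks a move, attempts it with probability $1/2$, and applies the Metropolis rule.

Let $E$ be the event that the first step picks bit $j$, and that $d$ makes exactly one jump, from $j-1$ to $j$. Uphill moves of $d$ are accepted with probability at most $e^{-L/2}$, and $L^3\le\theta\le L^{O(1)}$. Hence $\P[E]\ge1/(2L+4)$ for large $L$. On $E$ the first $j-1$ bits are blocked throughout. The event $E$, and the last step that picks bit $j$ while $d=j-1$, are determined by the moves picked and by the path of $d$. After that step $s_j=w_j$ with conditional probability at least $1/2$, and $s_j$ does not change again.

So the stage ends in $U_j$ with probability at least $1/(4L+8)$. Repeating each stage until it succeeds, a protocol reaches $U_L=\{(w,L)\}$ after at most $4(L+1)^2$ configurations on average. For large $L$, every $U$ with $\mu_\beta(U)>\varepsilon$ contains this point. Markov's inequality proves accessibility.

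For the lower bound, replace $\one_{\{s\ne w\}}$ by $1$ in $H$, keeping the blocking rule. A method behaves identically in the two systems until a configuration with $s=w$ appears. In the modified system, condition on the initial depths, the moves picked, all coins, and the internal randomness of the method. These determine all its decisions, and they are independent of the initial bit strings. Each step acts on $s$ as a bijection, because the blocking of bit $j$ does not depend on $s_j$. Thus $s$ is uniform in every configuration produced, and a union bound gives the claim. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:potts}}

\emph{The spectral assumption.} Let $x,y\in S_u$ have the same colour counts. Choose a permutation $\sigma$ of the sites with $y_{\sigma(i)}=x_i$ that fixes all sites where $x$ and $y$ agree. Couple two copies of $K_{\beta,j}$ by giving site $i$ of $x$ and site $\sigma(i)$ of $y$ the same new colour. The counts remain equal, and the Hamming distance does not increase. It decreases if $x_i\ne y_i$ and the new colour is $y_i$. Each colour has probability at least $e^{-\beta}/q$, so the expected distance contracts by the factor $1-1/(2C)$.

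Hence, on functions whose average over every class of equal counts vanishes, the eigenvalues of $-\LL_{\beta,j}$ are at least $1/C$. These functions form an invariant subspace of codimension at most $(n+1)^q$. This proves (H). The bound on $\ell$ is immediate.

\smallskip
\emph{Local equilibration.} Let $v(x)$ be the vector of colour frequencies. By Stirling's formula, its law under $\mu_\beta$ is
$$\bar\mu(v)=n^{O(1)}e^{-n(\Phi(v)-\min\Phi)},\qquad \Phi(v)=\sum_cv_c\log v_c-\frac\beta2\sum_cv_c^2 .$$
We use the following facts from \cite[Theorem 2.1 and Proposition 2.2]{EW}. Each global minimizer $z$ of $\Phi$ on the simplex is either uniform or \emph{ordered}. In the second case, one coordinate exceeds the $q-1$ others, which are equal, by the largest fixed point $s_\beta$ of
$$\psi(s)=\frac{1-e^{-\beta s}}{1+(q-1)e^{-\beta s}} .$$
Moreover $I-\beta(\operatorname{diag}(z)-zz^{\top})$ is positive definite. Equivalently, the Hessian of $\Phi$ along the simplex is positive definite at $z$.

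Around the minimizers choose small disjoint boxes $O_z$, in the first $q-1$ coordinates, that lie in the interior of the simplex and on which $\Phi$ is strictly convex. Together they have $\bar\mu$-mass $1-o(1)$. Choose $\delta>0$ so that the maximum of $\Phi$ within distance $\delta$ of $z$ is smaller than its minimum on $\partial O_z$. We claim that if $c$ is large, then
\begin{equation}\label{eq:well}
\big\|K_\beta^i(x,\cdot)-\mu_\beta(\cdot\,|\,v\in O_z)\big\|\to0,
\end{equation}
uniformly for $|v(x)-z|\le\delta$ and $\theta/2\le i\le\theta$.

Indeed, $v$ is itself a reversible Markov chain. Its transition probability from $v(x)$ to $v'$, in any number of steps, is at most $\bar\mu(v')/\bar\mu(v(x))$. This is exponentially small for $v'$ next to $\partial O_z$. So with probability $1-o(1)$ the chain stays in $O_z$ up to time $e^{\sqrt n}$.

Inside $O_z$, transition probabilities between neighbours are bounded below. Join each lattice point of $O_z$ to a fixed lattice point nearest to $z$, by a path in $O_z$ within distance $O(1/n)$ of the straight segment. By convexity, $\bar\mu$ stays above $n^{-O(1)}$ times its initial value along the path. As there are polynomially many points, the path method shows that the restricted chain has polynomial relaxation time. Since $\log(1/\bar\mu)=O(n)$, its mixing time is polynomial too. Finally, by the coupling above, replacing $x$ by a random permutation of $x$ changes $K_\beta^i(x,\cdot)$ by $o(1)$. The resulting law is exchangeable, hence determined by the law of $v$. This proves \eqref{eq:well}.

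\smallskip
\emph{Reaching the wells.} If the uniform vector is a minimizer $z$, a draw from $\mu$ has frequencies within $\delta$ of it with probability $1-o(1)$. Then \eqref{eq:well} applies to the stage $(I,\beta)$.

Suppose that the ordered vectors are minimizers. If two colours are present, recolouring a site of one that is not more frequent with the other lowers $H$. So the quench ends in a monochromatic configuration, and under $\mu Q$ each colour has probability $1/q$. During the next $O(n)$ steps, with time measured in units of $n$ steps, $v$ follows the equation
$$\dot v_c=\frac12\Big(\frac{e^{\beta v_c}}{\sum_{c'}e^{\beta v_{c'}}}-v_c\Big)$$
up to $o(1)$ in probability, by Doob's inequality and Gronwall's lemma. Along this solution the minority coordinates stay equal. The excess $s$ of the majority solves $\dot s=(\psi(s)-s)/2$ with $s(0)=1$, so it decreases to $s_\beta$. After $O(n)$ steps the chain is therefore within $\delta$ of the corresponding minimizer with probability $1-o(1)$, and \eqref{eq:well} applies to the rest of the stage.

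If $\mu_\beta(U)>\varepsilon$, then $\mu_\beta(U|v\in O_z)\ge\varepsilon-o(1)$ for some $z$. A draw from $\mu$ followed by the appropriate stage thus visits $U$ with probability at least $\varepsilon/(2q)$. It suffices to repeat this $\lceil2q/\varepsilon\rceil$ times. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:sharp}}

We modify the example of Section~\ref{sec:comb}, with $w$ chosen uniformly at random. An algorithm making $2^{L/2}$ operations names, receives or outputs at most $T'=2^{L/2+1}+1$ configurations. Since $\mu_\beta(s=w)=1-o(1)$, it suffices to show that with probability $1-o(1)$ none of them has $s=w$.

(i) Block bit $j$ whenever $j\le d$, regardless of $w$. The partition according to the value of $s$ gives (H) with $k=2^L$ and the same $C$. The protocol in the proof of Theorem~\ref{thm:comb} works unchanged. Until a configuration with $s=w$ occurs, the black box answers as it does in a system that does not depend on $w$. So such a configuration occurs with probability at most $T'2^{-L}$.

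(ii) Block no moves. Then (H) holds as in Theorem~\ref{thm:comb}, and the lower bound holds as in (i). Let $\theta=1$. At $t=L$, any prescribed move that corrects a bit or increases $d$ is made with probability $1/(2L+4)$. Hence a protocol of size $O(L^2)$ reaches $(w,L)$ with probability at least $1/2$.

(iii) Add to the comb a dummy coordinate, uniform on a set of size $4^L$. Let the new kernel $I+\LL_t$ make the old move and redraw the dummy. The eigenvalues of $-\LL_t$ are the old ones together with $1$, so the case $j=0$ of (H) holds with $k=L+1$. The old protocol ignores the dummy, so the configuration that it finds above $(w,L)$ has a uniform dummy. With $O(1/\varepsilon)$ repetitions we obtain accessibility. Now relabel the states by a uniformly random bijection onto a fixed subset of $\{1,2\}^n$, where $n=O(L)$.

We may allow the algorithm steps of $I+\LL_t$, from which it can simulate $K_t$. Reveal the bijection only as it is needed. In an ideal experiment, every draw returns a uniformly chosen unused label, and every unused label named by the algorithm is assigned an independent uniform state. The real and ideal experiments can be coupled to agree until two of the states so generated have the same dummy. This has probability at most $T'^24^{-L}=o(1)$.

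In the ideal experiment the labels carry no information. The algorithm is then energy based, except that it can also create configurations with $s$ and $d$ uniform and independent. The last paragraph of the proof of Theorem~\ref{thm:comb} applies unchanged, and bounds the probability of meeting $s=w$ by $T'2^{-L}=o(1)$. \hfill$\qed$

\end{document}
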